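\documentclass[12pt,pra,aps,amssymb,amsfonts,amsmath,tightenlines]{revtex4}

\newcommand{\rd}{{\rm d}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\G}{{\cal G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\textit{Proof}.}{\hfill$\square$\par\medskip}

\begin{document}

\title{Equilibrium election strategy with three or more candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An election is considered in which three or more candidates, at fixed and
distinct positions on a political spectrum, each control a source of noisy
information. The flow rates are bounded, free of cost, and adjusted in
continuous time in response to the polls. It is shown that an exact
subgame-perfect equilibrium exists for all capacities and for every
nonsingular correlation of the sources, rapid randomisation being allowed
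when the sources are correlated. If no candidate can overpower the others,
an equilibrium is obtained in closed form. If the sources are symmetric, the
equilibrium winning probabilities are, up to closure, those that a single
planner could produce by steering the total flow rate within a specified
interval. For three candidates with arbitrary sources a sharp threshold is
found: the centre candidate loses with certainty in some equilibrium if no
candidate alone can force out a critical amount of information, and in no
equilibrium if one of them can force out more.
\end{abstract}

\maketitle

\section*{Introduction}

What happens in an election when every candidate tries to manage the flow of
information at once? Take a race in which the left, the centre and the right
stand at 38\%, 26\% and 36\% with a year to go. Brody and Yuasa \cite{BY},
extending the two-candidate analysis of \cite{Brody2019}, computed the
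winning probabilities in such a race for a given information flow rate
$\sigma$. They found that these need not be monotonic in $\sigma$, and that
for small $\sigma$ the centre cannot win at all. They also pointed out that
nobody owns $\sigma$, because rivals can offset what any one campaign does.
Is there a way of campaigning from which no candidate wishes to depart? What
are the odds then? And can the centre still be shut out?

These questions will be answered here in the model of \cite{BY}. There are
$N\geq3$ candidates at fixed, distinct positions. Each has a costless source
of bounded capacity, and reacts in continuous time to the record of the
polls. With correlated sources we allow rapid randomisation of the rates. No
source of noise is added to the model.

We prove that an exact subgame-perfect equilibrium exists for all capacities
and all nonsingular correlations. Unless one candidate is dominant, in a sense
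defined below, the constant-rate formula of \cite{BY} gives equilibrium odds
for a whole interval of values of $\sigma$. For symmetric sources we determine
the closure of the set of all equilibrium odds. For three candidates with
arbitrary sources we find the threshold at which exclusion of the centre
ceases to be compatible with equilibrium.

The closest earlier work is that of Brody \cite{Brody2026}, who analyses the
game in which two players preselect constant rates for a binary signal. He
asks whether a three-player game can be solved in closed form, and also raises
the time-dependent problem. We treat the version of these problems in which
rates respond to events rather than being preselected. The war of information
of Gul and Pesendorfer \cite{GP} has two parties and costly information. In
the theory of nonzero-sum stochastic differential games, exact feedback
equilibria are known when the drift is controlled (see, for example,
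\cite{Mannucci}), whereas our candidates control the volatility of a
degenerate diffusion and have discontinuous payoffs. With volatility control,
two-player equilibrium payoffs are obtained in \cite{BCR} as limits along
approximate Nash equilibria, and approximate equilibria of large ranking games
are constructed in \cite{AKWZ}. A deterministic relative of our game, in which
two players steer a point on a line, is studied in \cite{CP}.

Some familiar ideas will be used. Holding a state inside a narrowing region
by feedback is the method of funnel control \cite{IRS} and of stable bridges
\cite{KS}. Three or more senders can make each other individually irrelevant,
as is well known in communication games (see \cite[Appendix B.2]{SV}).
Deviations that cannot be attributed to a particular player are studied for
repeated games in \cite{Tomala}. The main new device is a branching family of
regions, which deals with a candidate too strong to be held inside any one of
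them.

The paper is arranged as follows. We first formulate the game and identify the
inequality that separates three candidates from two. We then give the
closed-form equilibrium, followed by the general construction. After that we
work out the range of equilibrium odds and the prospects of the centre
candidate. We end with a discussion of the scope of the results.

\section*{Reduced-form model of competing campaigns}

As in \cite{BY}, a random variable $X$ takes the values $x_1<\cdots<x_N$, the
positions of the candidates, with probabilities $p_k>0$ given by today's poll.
The election is at time $T$. Candidate $i$ runs a source
$\rd\xi^i_t=\sigma_{it}X\,\rd t+\rd B^i_t$ with
$0\leq\sigma_{it}\leq\sqrt{c_i}$, and we call $c_i>0$ her capacity. The
Brownian noises are independent of $X$ and have a positive definite
correlation matrix $\rho$. There may also be an independent press, with a
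fixed squared rate $c_0\geq0$. The squared effective rate is
\begin{equation}
A(\sigma_1,\ldots,\sigma_N)=c_0+\sum_{i,j}\sigma_i(\rho^{-1})_{ij}\sigma_j ,
\label{eq:A}
\end{equation}
and we write $\Lambda$ for its maximum. By Girsanov's theorem the likelihood
of $X=x$ is proportional to $\exp(x\theta_t-\frac12x^2\tau_t)$, where
$\tau_t=\int_0^tA\,\rd t'$ and $\theta_t-X\tau_t$ is a martingale with
quadratic variation $\tau_t$. A change of time therefore puts the poll in the
form $\pi_t=\Pi(\tau_t)$, where
\begin{equation}
\Pi_k(s)=\frac{p_k\exp\left(x_k\eta(s)-\frac12x_k^2s\right)}
{\sum_jp_j\exp\left(x_j\eta(s)-\frac12x_j^2s\right)},
\qquad \eta(s)=Xs+B_s ,
\label{eq:poll}
\end{equation}
and $B$ is a Brownian motion independent of $X$. We take this representation
as the definition of the game. There is one stream of news $\eta$, and the
candidates decide how fast it is played. The process $\Pi$ is a
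time-homogeneous Markov process in the augmented filtration $\{\G_s\}$ of
$\eta$. A \textit{clock} is a process $\{\tau_t\}_{t\leq T}$ with $\tau_0=0$
and Lipschitz paths, such that $0\leq\dot\tau\leq\Lambda$ and each $\tau_t$
is a stopping time of this filtration.

With three candidates on a line, the clock can be read off the current poll.
Define
\begin{equation}
\chi(\pi)=2\,\frac{(x_3-x_1)\log\pi_2-(x_3-x_2)\log\pi_1-(x_2-x_1)\log\pi_3}
{(x_2-x_1)(x_3-x_2)(x_3-x_1)} .
\label{eq:chi}
\end{equation}
On substituting (\ref{eq:poll}) the news and the normalisation cancel, leaving
\begin{equation}
\tau_t=\chi(\pi_t)-\chi(p).
\label{eq:read}
\end{equation}
The record of the polls up to time $t$ is thus equivalent to the path of
$\tau$ on $[0,t]$ together with that of $\eta$ on $[0,\tau_t]$. We call such a
pair of paths a \textit{history}.

An \textit{action} of candidate $i$ is a probability law $\mu_i$ on
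$[0,\sqrt{c_i}]$, representing rapid independent randomisation of her rate.
Under $\mu=(\mu_1,\ldots,\mu_N)$ the clock runs at the mean $A(\mu)$ of
(\ref{eq:A}). Only the first two moments of each $\mu_i$ matter, and we use
these to measure distances between actions. For independent sources our
equilibria will use point masses only. Let $A_i^-(\mu)$ and $A_i^+(\mu)$ be
the least and greatest speeds that candidate $i$ can produce by changing her
own action. She can also produce any speed between them.

A \textit{strategy} is a Borel map from histories to actions. Given a profile
of strategies, write $\mu_t$ for the actions prescribed at time $t$. In
continuous time we must make sure that play is well defined. We call the
profile \textit{admissible} if, from every history, the equation
\begin{equation}
\dot\tau_t=F(t,\mu_t)
\label{eq:adm}
\end{equation}
has exactly one solution for each continuation of the news, and this solution
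is a clock, whenever $F$ takes values in $[0,\Lambda]$, is Borel in $t$, and
is uniformly Lipschitz in $\mu$. The choice $F=A$ gives the
\textit{conforming} clock. A clock is \textit{available} to candidate $i$ if,
along its paths,
\begin{equation}
A_i^-(\mu_t)\leq\dot\tau_t\leq A_i^+(\mu_t)
\label{eq:avail}
\end{equation}
for almost every remaining $t$. This covers the outcome of every deviation by
$i$, however irregular. Deviations that use a private lottery are covered by
conditioning on it.

Candidate $i$ receives $g_i(\pi_T)$, where $g_i$ is bounded, Borel, and
continuous at every poll in which no two shares are equal. When we speak of
winning probabilities or odds we mean first past the post: $g_i$ is the
indicator that $i$ leads, with ties shared so that $\sum_ig_i=1$. An
\textit{equilibrium} is an admissible profile such that, from every history,
no clock available to a candidate gives her a higher expected payoff than the
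conforming clock. All our equilibria are thus exact and subgame perfect.

\section*{Two candidates versus three}

The strength of candidate $i$ is measured by the two numbers
\begin{equation}
\ell_i=\min_\mu A_i^+(\mu),\qquad u_i=\max_\mu A_i^-(\mu).
\end{equation}
Whatever she does, her rivals can hold the speed down to $\ell_i$, or keep it
up at $u_i$. Note that $\ell_i>0$. We call her \textit{dominant} if
$u_i\leq\ell_i$. For independent sources,
\begin{equation}
\ell_i=c_0+c_i,\qquad u_i=c_0+(c_1+\cdots+c_N)-c_i ,
\end{equation}
so a dominant candidate is one who has at least half of the candidates' total
capacity. We write $\ell_{\min}$, $\ell_{\max}$, $u_{\min}$ and $u_{\max}$ for
the extremes over $i$.

With two candidates the minimax theorem gives $\ell_1=u_2$ and $\ell_2=u_1$.
A third candidate makes these relations strict, and our constructions use the
room that this creates.

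\begin{lemma}
If $N\geq3$, then $\ell_i<u_j$ whenever $i\neq j$. In particular, at most one
candidate is dominant.
\label{lem:gap}
\end{lemma}

\begin{pf}
The function $A(\mu_i,\sigma_{-i})$ is linear in $\mu_i$ and strictly convex
in the vector $\sigma_{-i}$ of the other rates. By the minimax theorem for
continuous concave--convex functions on compact convex sets \cite{Sion}, there
is an action $\mu_i^*$ such that
\[
\ell_i\leq\min_{\sigma_{-i}}\max_{\mu_i}A(\mu_i,\sigma_{-i})
=\min_{\sigma_{-i}}A(\mu_i^*,\sigma_{-i}).
\]
The last minimum is attained at a single point. Let $i$ play $\mu_i^*$, and
fix the rates of the candidates other than $i$ and $j$ so that one of them
differs from its value at that point. The least speed that $j$ can then
produce exceeds $\ell_i$, so $u_j>\ell_i$. If $i$ and $j$ were both dominant,
we would have $u_i\leq\ell_i<u_j\leq\ell_j<u_i$.
\end{pf}

\section*{Equilibrium in closed form}

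The polls show that the clock has strayed, but not who is responsible. We
therefore need one response that works against everybody. Fix a locally
Lipschitz map $m$ from $(-1,1)$ to action profiles such that, for every $i$,
\begin{equation}
\liminf_{y\uparrow1}A_i^+(m(y))=\ell_i,\qquad
\limsup_{y\downarrow-1}A_i^-(m(y))=u_i .
\label{eq:m}
\end{equation}
For independent sources we take the pure rates $\sigma_i^2=\frac12c_i(1-y)$.
In general, let $m$ cycle through profiles attaining $\ell_1,\ldots,\ell_N$
along a sequence of points increasing to $1$, and through profiles attaining
$u_1,\ldots,u_N$ along a sequence decreasing to $-1$. Between these points,
interpolate each candidate's action linearly.

Given speeds $0<a<b$, it is convenient to use the coordinate
\begin{equation}
z=\frac{2\tau-(a+b)t}{b-a}.
\label{eq:z}
\end{equation}
A speed $\alpha$ of $\tau$ corresponds to the speed
$\bar\alpha=(2\alpha-a-b)/(b-a)$ of $z$, so that $\bar a=-1$ and $\bar b=1$.

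\begin{lemma}
On a time interval, let $w(t)>0$ have constant slope $\dot w$, and let the
prescribed actions be $m(y_t)$, where $y_t=(z_t-z^\circ)/w(t)$ and $z^\circ$
is a constant. Suppose that $\bar\ell_i<\dot w$ and $\bar u_i>-\dot w$. If
$|y|<1$ initially, then $\sup_t|y_t|<1$ along every path satisfying
(\ref{eq:avail}) for candidate $i$.
\label{lem:barrier}
\end{lemma}

\begin{pf}
We have $w\dot y=\dot z-y\dot w$. By (\ref{eq:m}) there is a level $y_0<1$,
above the initial value of $y$, at which every value of $\dot z$ that $i$ can
produce is less than $y_0\dot w$. By continuity, $\dot y<0$ at almost every
time at which $y$ lies in some neighbourhood of $y_0$. Hence $y$ cannot cross
$y_0$ upwards. The same argument gives a barrier near $-1$.
\end{pf}

If nobody is dominant, the interval $(\ell_{\max},u_{\min})$ is nonempty by
Lemma~\ref{lem:gap}.

\begin{theorem}
Suppose that $N\geq3$, that no candidate is dominant, and that
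$\ell_{\max}<\sigma^2<u_{\min}$. Then there is an equilibrium in which
$\tau_T=\sigma^2T$, even if one candidate deviates. For independent sources,
as long as at most one candidate deviates, the prescribed rates are
\begin{equation}
\sigma_{it}^2=\frac{c_i}{2}\left[1-
\frac{\chi(\pi_t)-\chi(p)-\sigma^2t}{\epsilon\,(T-t)}\right],
\label{eq:closed}
\end{equation}
where $\epsilon>0$ is any number with $\ell_{\max}<\sigma^2-\epsilon$ and
$\sigma^2+\epsilon<u_{\min}$.
\label{thm:closed}
\end{theorem}

\begin{pf}
Take $a=\sigma^2-\epsilon$, $b=\sigma^2+\epsilon$, $w(t)=T-t$ and $z^\circ=0$,
and prescribe $m(y_t)$. For independent sources this is (\ref{eq:closed}), by
(\ref{eq:read}). If $|y|$ ever reaches $1$ before time $T$, reset $z^\circ$ to
the current value of $z$.

Because speeds are bounded, a reset at time $t$ is followed by a period
proportional to $T-t$ without another. There are thus finitely many resets
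before any date earlier than $T$. Between them, (\ref{eq:adm}) is an ordinary
differential equation with a locally Lipschitz right side, so the profile is
admissible.

We have $\bar\ell_i<-1$ and $\bar u_i>1$ for every $i$. By
Lemma~\ref{lem:barrier}, from any history no single candidate can cause a
reset, and so $z_T$ equals the current $z^\circ$. No candidate can therefore
change the poll on election day.
\end{pf}

The odds in this equilibrium are those computed in \cite{BY} for the constant
rate $\sigma$. Explicitly, put $s=\sigma^2T$ and
$d_{jk}=\frac12(x_j+x_k)s+\log(p_j/p_k)/(x_k-x_j)$. Candidate $k$ wins with
probability
\begin{equation}
\sum_{n=1}^Np_n\left[
\Phi\left(\frac{\min_{j>k}d_{jk}-x_ns}{\sqrt s}\right)-
\Phi\left(\frac{\max_{j<k}d_{jk}-x_ns}{\sqrt s}\right)\right]^+ ,
\end{equation}
where $\Phi$ is the normal distribution function, an empty minimum is
$+\infty$, and an empty maximum is $-\infty$.

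\section*{Competition with a dominant candidate}

A dominant candidate cannot be confined in this way. It is natural to let the
others follow the schedule that she likes best. But if that schedule reacts
continuously to the news, a weaker candidate can influence it by slightly
changing when the news arrives. If it reacts only at fixed dates, the dominant
candidate may gain by acting between them. We resolve the conflict by treating
every escape of the dominant candidate as an early choice between two options
that she would have been offered anyway, with at least as much information.

\begin{theorem}
Let $N\geq3$. For all capacities and every positive definite correlation
matrix, the game has an equilibrium. For independent sources it uses pure
actions only. For any $\beta>\ell_{\max}$ it can be chosen so that
$\tau_T\leq\beta T$ under conforming play.
\label{thm:exist}
\end{theorem}

The proof occupies this section. We first dispose of ties.

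\begin{lemma}
If the speed of a clock is bounded below by a constant $\lambda>0$ from some
date before $T$ onwards, then almost surely no two components of
$\Pi(\tau_T)$ are equal.
\label{lem:ties}
\end{lemma}

\begin{pf}
Condition on $X$, and let $Z_t=\log(\pi_{jt}/\pi_{kt})$ and $r=T-t$. Then
$Z_T-Z_t$ is the sum of $(x_j-x_k)(B_{\tau_T}-B_{\tau_t})$ and a term bounded
by a constant times $r$. For small $r$, given $\G_{\tau_t}$, the first term
has mean zero, variance at least $(x_j-x_k)^2\lambda r$, and fourth moment at
most a constant times $r^2$. Hence there are constants $C_1,C_2>0$ such that,
for small $r$,
\[
\E[Z_T^2|\G_{\tau_t}]\geq C_1(Z_t^2+r),\qquad
\E[Z_T^4|\G_{\tau_t}]\leq C_2(Z_t^2+r)^2 .
\]
The Cauchy--Schwarz inequality gives
$\Prob(Z_T\neq0|\G_{\tau_t})\geq C_1^2/C_2$. Since $Z_T=\lim Z_t$, the left
side converges almost surely to the indicator of $\{Z_T\neq0\}$ as
$t\uparrow T$. This indicator is therefore equal to one.
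\end{pf}

\textit{Choice of constants}. Let $f$, the \textit{favourite}, be the dominant
candidate if there is one, and any candidate otherwise. By
Lemma~\ref{lem:gap} we can choose $a$ and $b$ such that
\begin{equation}
\max_{j\neq f}\ell_j<a<b<\min_{j\neq f}u_j,\qquad a<u_f,\qquad
\ell_f<b\leq\beta .
\label{eq:ab}
\end{equation}
Indeed, take $b$ slightly above $\ell_{\max}$, and then $a$ slightly above
$\max_{j\neq f}\ell_j$. We use the coordinate (\ref{eq:z}). Choose
$\kappa\in(0,1)$ with $\bar\ell_f<\kappa$ and $\bar u_f>-\kappa$, and set
\[
v=\frac{1+\kappa}{2},\qquad \gamma=\frac{3+5\kappa}{4+4\kappa}.
\]
Then $\kappa<v<1$ and $\gamma<1$, and
\begin{equation}
v+\kappa=1-v+2\kappa=\frac{1+3\kappa}{2}<(1+\kappa)\gamma .
\label{eq:const}
\end{equation}

\textit{Nodes and kites}. A \textit{node} is a point $(t^\circ,z^\circ)$ with
$t^\circ<T$. Its \textit{level} $\zeta$ is the corresponding value of $\tau$.
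With $h=(1-\gamma)(T-t^\circ)$, its upper and lower \textit{children} are the
nodes $(t^\circ+h,z^\circ\pm vh)$, for which $h$ is replaced by $\gamma h$.
Its \textit{kite} is the open quadrilateral
\begin{equation}
|z-z^\circ|<w(t),\qquad
w(t)=\min\{t^\circ-t,\ (1+\kappa)h-\kappa(t^\circ-t)\}.
\label{eq:kite}
\end{equation}
The kite opens with slope $\dot w=\kappa$ until time $t^\circ-h$. It then
closes with slope $\dot w=-1$ onto the node, which is its apex. We need two
geometric facts.

First, \textit{the apex and the upper closing side lie inside the kite of the
upper child}, and likewise below. The points in question are
$(t^\circ-r,z^\circ+r)$ with $0\leq r\leq h$, so we require
\[
|r-vh|<r+h\qquad{\rm and}\qquad |r-vh|+\kappa(r+h)<(1+\kappa)\gamma h .
\]
The first inequality is clear. The left side of the second is convex in $r$,
and at $r=0$ and $r=h$ the inequality is (\ref{eq:const}).

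Second, \textit{inside a kite the clock is below the level of the apex}.
Indeed, $z-z^\circ<t^\circ-t$ is the same as $\tau<\zeta-a(t^\circ-t)$.

\textit{The strategies}. A \textit{policy} is a rule that, at a node of level
$\zeta$, selects one of the two children on the basis of the news up to level
$\zeta$. Given a Borel policy, we assign to every history a current node whose
kite contains the current point, and prescribe the actions
$m((z-z^\circ)/w(t))$. Initially, the starting point is regarded as a node
whose apex has just been reached. The current node changes when the boundary
of its kite is reached, according to the following rules.
\begin{enumerate}
\item[(i)] At the apex, pass to the child selected by the policy.
\item[(ii)] Elsewhere on the upper closing side, pass to the upper child.
Elsewhere on the lower closing side, pass to the lower child.
\item[(iii)] At any other boundary point, start afresh, with that point as the
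starting point.
\end{enumerate}
By the first geometric fact, the current point always lies inside the new
kite.

Only finitely many changes occur before any date earlier than $T$. Indeed, a
kite contains only times later than $t^\circ-(1+1/\kappa)h$, and this tends to
$T$ along successive generations. Moreover, by scaling and the bound on
speeds, a fresh start at time $t$ is followed by a period proportional to
$T-t$ without any change. Between changes, (\ref{eq:adm}) is an ordinary
differential equation with a locally Lipschitz right side, and at a change
only past news is used. The profile is therefore admissible.

If from some time on there is no fresh start, the current nodes $(t_n,z_n)$
form a line of descent. The point of exit from the $n$th kite has a time
tending to $T$ and satisfies $|z-z_n|\leq h_n\to0$. Hence, if $\zeta_n$ are
the levels of these nodes,
\begin{equation}
\tau_T=\lim_{n\to\infty}\zeta_n .
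\label{eq:limit}
\end{equation}

\textit{Deviations by the other candidates}. Let $j\neq f$. Since
$\bar\ell_j<-1$ and $\bar u_j>1$, Lemma~\ref{lem:barrier} applies to $j$ both
while a kite opens and while it closes. From any history, every clock
available to $j$ therefore leaves each kite at its apex. This includes the
conforming clock. The line of descent is then determined by the policy and the
news alone. By (\ref{eq:limit}), candidate $j$ cannot change the final poll.

\textit{Deviations by the favourite}. Lemma~\ref{lem:barrier} applies to $f$
while a kite opens, so from no history can she bring about rule (iii). She may
bring about rule (ii), and so affect the line of descent. We claim that the
resulting line of descent is nevertheless that of some policy.

Fix a possible finite line of descent, ending at a node of level $\zeta$. The
truncated path $t\mapsto\min(\tau_t,\zeta)$ is $\G_\zeta$-measurable, because
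each $\tau_t$ is a stopping time. Levels increase along a line of descent. By
the second geometric fact, if either the true path or the truncated path
follows the given line, then it stays below $\zeta$ until it leaves the last
kite. The two paths therefore agree up to and including that moment. Hence the
event that this line is followed, and continues with the upper child, belongs
to $\G_\zeta$. This proves the claim. It remains to find a policy that is
optimal for the favourite from every node.

\textit{The optimal policy}. Write $g=g_f$, and let $a_\pm\in(a,b)$ be the
speeds with $\bar a_\pm=\pm v$. For a bounded Borel function $U(r,\pi)$ of the
remaining time and the poll, set
\[
Q_\pm U(r,\pi)=\E_\pi\left[U\big(\gamma r,\Pi(a_\pm(1-\gamma)r)\big)\right],
\]
where under $\E_\pi$ the poll starts from $\pi$. Define $V^0=g$ and
$V^{n+1}=\max_\pm Q_\pm V^n$, and let $V=\limsup_nV^n$. These functions are
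bounded and Borel, and Fatou's lemma gives $V\leq\max_\pm Q_\pm V$.

Consider any policy, started at a node with remaining time $r$ and poll $\pi$.
Joining its nodes by straight lines gives a clock with speeds $a_\pm$. By
Lemma~\ref{lem:ties}, $g$ is almost surely continuous at $\Pi(\zeta_\infty)$,
where $\zeta_\infty=\lim\zeta_n$. Backward induction gives
$\E[g(\Pi(\zeta_n))]\leq V^n(r,\pi)$, and so
\begin{equation}
\E[g(\Pi(\zeta_\infty))]\leq V(r,\pi).
\label{eq:upper}
\end{equation}

Now take the Borel policy that selects the sign maximising $Q_\pm V$, with $+$
in the case of equality. Along it, $V(\gamma^nr,\Pi(\zeta_n))$ is a bounded
submartingale. Each $V^k(r',\pi')$ is the mean of $g$ after at most $br'$
units of news, starting from $\pi'$. It follows that $V(r',\pi')\to g(\pi'')$
as $r'\to0$ and $\pi'\to\pi''$, whenever $g$ is continuous at $\pi''$. The
submartingale therefore converges to $g(\Pi(\zeta_\infty))$, and equality
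holds in (\ref{eq:upper}).

Use this policy in the strategies. Consider any history, and let its current
node have date $t^\circ$ and level $\zeta$. Conforming gives the favourite the
conditional expectation of $V(T-t^\circ,\Pi(\zeta))$. By the claim, together
with (\ref{eq:limit}) and (\ref{eq:upper}), no available clock gives her more.
The profile is thus an equilibrium. Under conforming play
$\tau_T\leq a_+T\leq\beta T$, and the proof of Theorem~\ref{thm:exist} is
complete.

\section*{Range of equilibrium winning probabilities}

We now ask which odds can arise. Let ${\cal E}$ be the set of vectors of
winning probabilities, as of today, of all equilibria. Let ${\cal W}[a,b]$ be
the set of such vectors produced by clocks whose speed stays in $[a,b]$. These
are the odds that a single planner could arrange by watching the polls and
adjusting $\sigma^2$ between $a$ and $b$.

\begin{theorem}
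Let $N\geq3$.

(a) Suppose that no candidate is dominant. If the speed of a clock $\hat\tau$
stays in a compact subinterval of $(\ell_{\max},u_{\min})$, then there is an
equilibrium in which $\tau_T=\hat\tau_T$ almost surely.

(b) For arbitrary sources, ${\cal E}\subset{\cal W}[\ell_{\min},u_{\max}]$.

(c) Suppose that the sources are symmetric, in the sense that all capacities
are equal and all pairs of sources have the same correlation. Let $\ell<u$ be
the common values of the $\ell_i$ and the $u_i$. Then ${\cal E}$ is a dense
subset of ${\cal W}[\ell,u]$.
\label{thm:range}
\end{theorem}

\begin{pf}
(a) Choose $[a,b]\subset(\ell_{\max},u_{\min})$ containing the given
subinterval in its interior. Let $\hat z$ be $\hat\tau$ in the coordinate
(\ref{eq:z}), and choose $\kappa\in(0,1)$ with $|\rd\hat z/\rd t|\leq\kappa$.
We use the strategies of the previous section. Now Lemma~\ref{lem:barrier}
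applies to every candidate in both phases of every kite. Nobody can change the
final poll, so every Borel policy gives an equilibrium.

At a node $(t_n,z_n)$ of level $\zeta_n$ descended from the origin, select the
upper child if $\hat\tau_{t_n}>\zeta_n$, and the lower child otherwise. This
event belongs to $\G_{\zeta_n}$, and we fix a Borel version of it for each of
these countably many nodes. After a fresh start, always select the upper
child.

The error $e_n=\hat z_{t_n}-z_n$ satisfies $e_0=0$. If
$0<e_n\leq(1+\kappa)h_n$, then
\[
-(v+\kappa)h_n\leq e_{n+1}\leq(1-v+2\kappa)h_n ,
\]
and (\ref{eq:const}) gives $|e_{n+1}|\leq(1+\kappa)h_{n+1}$. The case
$e_n\leq0$ is symmetric. Thus $e_n\to0$, and (\ref{eq:limit}) gives
$\tau_T=\hat\tau_T$.

(b) Given an equilibrium, let $\tilde\tau$ solve (\ref{eq:adm}) with
\begin{equation}
F(\mu)=\min\big\{u_{\max},\max\{\ell_{\min},A(\mu)\}\big\}.
\label{eq:clip}
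\end{equation}
For every $i$ and $\mu$ we have $A_i^+(\mu)\geq\ell_{\min}$ and
$A_i^-(\mu)\leq u_{\max}$, so $F(\mu)$ lies between $A_i^-(\mu)$ and
$A_i^+(\mu)$. The same clock $\tilde\tau$ is thus available to every
candidate, and gives each at most her equilibrium winning probability. Both
vectors of probabilities sum to one, so they coincide.

(c) Lemma~\ref{lem:gap} gives $\ell<u$, and (b) gives the inclusion. Let
$\hat\tau$ have speeds in $[\ell,u]$, and continue it beyond $T$ at the speed
$\alpha=(\ell+u)/2$. Its inverse function $t(s)$ is adapted to $\{\G_s\}$, and
so is $(1-\delta)t(s)+\delta s/\alpha$ for $0<\delta<1$. The inverse of the
latter is a clock to which (a) applies. Its value at $T$ tends to $\hat\tau_T$
as $\delta\to0$. By Lemma~\ref{lem:ties}, the winning probabilities converge
as well.
\end{pf}

For independent sources of equal capacity $c$, the interval in (c) is
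$[c_0+c,\,c_0+(N-1)c]$. Competition thus removes exactly one candidate's
capacity from each end of the range of possible speeds. Within what remains,
it places no restriction on the odds, up to closure.

\section*{Holding the centre ground}

Let $N=3$, and suppose that $s_*=-\chi(p)>0$, as is the case when the centre
trails both of its rivals. By (\ref{eq:chi}) and (\ref{eq:read}), the centre
cannot lead at any level $s<s_*$. At a level $s>s_*$ it leads strictly
whenever $\Pi_1(s)$ is close enough to $\Pi_3(s)$. For a constant rate this
gives the finding of \cite{BY} that the centre is excluded when
$\sigma^2T<s_*$. In the game, the role of $\sigma^2$ is taken by the strength
of the strongest candidate, wherever she stands on the spectrum.

\begin{theorem}
Let $N=3$ and $s_*>0$, with arbitrary capacities and any positive definite
correlation matrix. If $\ell_{\max}T<s_*$, there is an equilibrium in which
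the centre candidate wins with probability zero. If $\ell_{\max}T>s_*$, she
wins with positive probability in every equilibrium.
\label{thm:centre}
\end{theorem}

\begin{pf}
The first statement follows from Theorem~\ref{thm:exist} with
$\ell_{\max}<\beta<s_*/T$. For the second, suppose that the centre has
probability zero in some equilibrium. Let $\tilde\tau$ be the clock defined by
(\ref{eq:clip}). It is available to everybody, produces the equilibrium odds,
and has speed at least $\ell_{\min}>0$.

We first show that $\tilde\tau_T\leq s_*$ almost surely. Otherwise
$\tilde\tau_t>s_*$ with positive probability for some $t<T$. The increment
$\tilde\tau_T-\tilde\tau_t$ lies in $[\ell_{\min}(T-t),\Lambda T]$. Given
$\G_{\tilde\tau_t}$, there is a positive probability that, throughout the
corresponding range of levels, the news stays as close as we please to the
straight line on which $\Pi_1=\Pi_3$. The centre then wins, which is a
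contradiction.

Now let $\ell_i=\ell_{\max}$, and fix $t_0>0$ such that
$s_1=\ell_i(T-t_0)>s_*$. Let $\tau'$ solve (\ref{eq:adm}) with $F$ given by
(\ref{eq:clip}) up to time $t_0$, and by $\max\{A(\mu),\ell_i\}$ afterwards.
This clock is available to $i$ and agrees with $\tilde\tau$ up to $t_0$. Write
${\cal H}=\G_{\tilde\tau_{t_0}}$. For any event in ${\cal H}$, candidate $i$
can follow $\tau'$ on that event and $\tilde\tau$ off it. She cannot gain by
doing so, and hence
\begin{equation}
\E[g_i(\Pi(\tau'_T))\,|\,{\cal H}]\leq
\E[g_i(\Pi(\tilde\tau_T))\,|\,{\cal H}]
\label{eq:nogain}
\end{equation}
almost surely. If $i=2$ the right side vanishes. The left side is positive by
the argument just given, since $\tau'_T-\tau'_{t_0}\in[s_1,\Lambda T]$. This
is a contradiction.

Let $i=3$, the case $i=1$ being symmetric, and put
$D=-\eta(\tilde\tau_{t_0})$. The news can stay below any given value
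throughout $[\ell_{\min}t_0,\Lambda t_0]$, so $D$ exceeds any given number
with positive probability. At levels up to $\Lambda T$, candidate $3$ leads if
$\eta$ is above a certain constant and trails if it is below another. Given
${\cal H}$, the further increments of $\eta$ are those of a Brownian motion
$B'$ plus a bounded drift. There is therefore a constant $C$ such that, as
$D\to\infty$, the right side of (\ref{eq:nogain}) is at most
\[
\Prob\Big(\sup_{s\leq s_*}B'_s\geq D-C\Big)
=\exp\left(-\frac{D^2}{2s_*}(1+o(1))\right),
\]
while the left side is at least
\[
\Prob\big(B'_{s_1}>D+C+1\big)\,
\Prob\Big(\inf_{s\leq\Lambda T}B'_s>-1\Big)
=\exp\left(-\frac{D^2}{2s_1}(1+o(1))\right).
\]
Since $s_1>s_*$, this contradicts (\ref{eq:nogain}) for large $D$.
\end{pf}

The proof shows why even a centre candidate with very little capacity can be
rescued by her opponents. A strong candidate on either flank who falls far
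enough behind prefers more news, although this lets the centre back into the
race.

For illustration, take the poll $(0.38,0.26,0.36)$, the positions $(1,2,3)$
and $T=1$, as in \cite{BY}. Then $s_*=\log(p_1p_3/p_2^2)\approx0.705$. Suppose
that the sources are independent with equal capacity $c$, and that $c_0=0$. If
$c<s_*/2$, the centre loses with certainty in every equilibrium, by
Theorem~\ref{thm:range}(b). If $c>s_*$, it has a positive chance in every
equilibrium. If $s_*/2<c<s_*$, the strategies (\ref{eq:closed}) provide
equilibria of both kinds.

\section*{Discussion}

We have shown that competition over the flow of information among three or
more candidates has an equilibrium for all capacities and nonsingular
correlations. The polls, the positions and the resources need not determine
the odds, however. As the example shows, they may not even determine whether
the centre can win. Someone calibrating the model must therefore also learn
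which equilibrium the campaigns are playing.

The equilibria constructed here work by making deviations ineffective, so all
candidates other than the favourite are indifferent among their available
clocks. This uses the absence of costs, and the fact that in continuous time
nobody has a last move. We make no claim about costly campaigns, or about
exact equilibria with finitely many decision dates. The three-player game with
preselected rates proposed in \cite{Brody2026} is likewise a different
problem.

Our profiles remain equilibria if the candidates also observe one another's
rates, since this gives a deviator no additional clock. On the other hand,
Theorem~\ref{thm:range}(b), the inclusion in (c), and the second half of
Theorem~\ref{thm:centre} are proved for equilibria whose strategies depend on
the polls alone. Strategies that identify a deviator might support further
outcomes. Finally, for asymmetric sources we have bounds on ${\cal E}$ rather
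than a full description. It would be of interest to close this gap, and to let
the candidates choose their positions as well as their rates.

\end{document}
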